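# Locality and non-locality of the number of metastable states of Gaussian Ising spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N_s$ be the number of 1-spin-stable states of an Ising spin glass with independent standard Gaussian couplings on a simple graph with $N$ vertices, none of them isolated. We prove that $N^{-1}\ln\langle N_s\rangle$ is determined by the neighborhoods of radius $l$ up to an error $O(l^{-1/12})$, uniformly over all such graphs. We then show that the quenched rate $N^{-1}\langle\ln N_s\rangle$ is not local. For every radius there are two graphs with identical statistics of neighborhoods whose quenched rates differ by at least a fixed constant, while their degrees stay below a fixed bound. Under this degree bound it is also NP-hard to compute the quenched rate to a sufficiently small constant accuracy. Both statements hold as well for the growth rate of each integer moment $\langle N_s^k\rangle$ with $k\ge2$. The graphs we construct are strongly irregular, and the degree bound is very large.

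## I. Introduction

The simplest measure of the ruggedness of a spin glass is the exponential growth rate of the number $N_s$ of its local energy minima. Most calculations concern the mean $\langle N_s\rangle$. Its rate is known for the SK model [1,2], the chain [3] and random regular graphs with binary couplings [4], and rigorous mean-field derivations are given in [5,6]. Less is known about a typical sample. Existence thresholds for stable or nearly stable states of mean-field models and random graphs are obtained in [7,8]. Lattices are studied rigorously in [9] and numerically in [10].

Waclaw and Burda [11] expanded $\ln\langle N_s\rangle$ in connected diagrams on an arbitrary graph. Their data suggested that the number of minima is governed by the short-range structure of the graph and hardly by its global topology. They left the higher moments and $\langle\ln N_s\rangle$ as an open problem. One might expect these to be local too, since the random signs of the couplings seem to erase global features such as bipartiteness. The free energy, for instance, is nearly the same on all vertex-transitive graphs of the same large degree [12].

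In this paper we decide which of these quantities are local on arbitrary graphs. The rate of the first moment is local. The quenched rate and the rates of all higher integer moments are not, and they are NP-hard to approximate. Our main result is that, on suitable irregular graphs of bounded degree, $\langle\ln N_s\rangle$ encodes the size of the largest independent set of any given cubic graph, to any prescribed accuracy per vertex.

With freely chosen couplings, local minima are known to simulate Boolean circuits [13]. Here only the graph may be chosen, and every coupling is a fresh standard Gaussian. Our construction therefore transmits a gauge-invariant signal, namely the energy of a complete bipartite block. One of its ingredients, the sieve, is a two-level version of the random energy model [14]. For higher moments we use the idea of turning phase coexistence into a reduction from a cut problem, which comes from approximate counting [15,16].

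## II. Model and results

Let $G$ be a simple graph with $N$ vertices, none isolated. The energy is $-\sum_{ij\in G}J_{ij}\sigma_i\sigma_j$, where $\sigma_i=\pm1$ and the $J_{ij}$ are independent standard Gaussians. Spin $i$ is *stable* if $\sigma_i\sum_jJ_{ij}\sigma_j>0$, and $N_s$ counts the configurations in which all spins are stable. Almost surely no local field vanishes, so $1\le N_s\le2^N$. Put

$$\Sigma_0(G)=\frac{\langle\ln N_s\rangle}{N},\qquad \Sigma_k(G)=\frac{\ln\langle N_s^k\rangle}{kN}\quad(k=1,2,\dots).$$

Let $\mathcal B_l(i)$ be the rooted ball of radius $l$ around $i$. The *$l$-statistics* of $G$ is the distribution of its isomorphism type for a uniformly chosen $i$.

**Theorem 1.** There are an absolute constant $C$ and functions $\varphi_l$ on rooted graphs such that, for all $G$ and $l\ge1$,

$$\Big|\Sigma_1(G)-\frac1N\sum_i\varphi_l(\mathcal B_l(i))\Big|\le Cl^{-1/12}.$$

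For bounded degrees, $\Sigma_1$ therefore converges along every locally convergent sequence of graphs [17]. It can also be computed to any fixed accuracy in linear time.

**Theorem 2.** Let $k=0$ or let $k\ge2$ be an integer. There are $\Delta<\infty$ and $\varepsilon_0>0$, depending only on $k$, with the following properties.

(a) For every $l$ there are a graph $G$ of maximal degree at most $\Delta$ and a double cover $\tilde G$ of $G$ with the same $l$-statistics such that $\Sigma_k(\tilde G)\ge\Sigma_k(G)+\varepsilon_0$. For $k=0$, the same gap separates the sample values of $N^{-1}\ln N_s$, with probability tending to one as $l\to\infty$.

(b) Computing $\Sigma_k$ with additive error $\varepsilon_0$ on graphs of maximal degree at most $\Delta$ is NP-hard.

Theorem 2 follows from a more precise statement. A *replacement rule* turns a cubic graph $H$ into a simple graph $G(H)$. Each vertex is replaced by a copy of a fixed graph with three ports. Each edge is replaced by a copy of another fixed graph, glued to one port at either end. The assignment of edges to ports is arbitrary. Thus $G(H)$ has bounded degree, and its size $N$ is a fixed multiple of the number $|H|$ of vertices of $H$.

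Let $\mathrm{opt}_0(H)=\alpha(H)$ be the independence number. For $k\ge2$ let $\mathrm{opt}_k(H)=\mathrm{cut}(H)$ be the size of a maximum cut.

**Theorem 3.** For $k$ as in Theorem 2 and every $\varepsilon>0$ there are a replacement rule and constants $c_1$ and $c_2>0$ such that every cubic graph $H$ satisfies

$$\big|N\Sigma_k(G(H))-c_1|H|-c_2\,\mathrm{opt}_k(H)\big|\le\varepsilon c_2|H|.\tag{1}$$

For $k=0$ the bound also holds with $\ln N_s$ in place of $N\Sigma_0$, with probability tending to one as $|H|\to\infty$.

*Proof of Theorem 2.* There are cubic graphs $H$ of arbitrarily large girth with $\alpha(H)\le\frac6{13}|H|$ [18]. Deleting one end of each uncut edge of a cut leaves a bipartite graph, so these graphs have $\mathrm{cut}(H)\le(\frac32-\frac1{13})|H|$. The bipartite double cover $\tilde H$ has $\alpha=\frac12|\tilde H|$ and $\mathrm{cut}=\frac32|\tilde H|$.

If the ports are lifted from $H$, then $G(\tilde H)$ is a double cover of $G(H)$. This cover is trivial over each ball of radius $l$ once the girth of $H$ is large enough, so the two $l$-statistics agree. Now (1) with $\varepsilon\le1/100$ gives (a).

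On cubic graphs, both $\alpha$ and $\mathrm{cut}$ are NP-hard to approximate within some constant factor larger than one [19]. Both are at least $|H|/4$, so (1) with small $\varepsilon$ gives (b). ∎

## III. The first moment

Let $A$ be the adjacency matrix and $d_i$ the degrees. Define $h=BJ$ by $h_i=d_i^{-1/2}\sum_jA_{ij}J_{ij}$. Gauge symmetry gives $\langle N_s\rangle=2^NP$, where $P\ge2^{-N}$ is the Gaussian measure of the cone $\mathcal K=\{J:h\ge0\}$. As in [1,11], the covariance of $h$ is $BB^T=1+M$ with $M_{ij}=A_{ij}/\sqrt{d_id_j}$. Its spectrum lies in $[0,2]$.

We first show that the walls of $\mathcal K$ can be softened. Let $\bar J$ be the mean of $J$ conditioned on $\mathcal K$, and let $\bar h=B\bar J\ge0$. For every vector $y$,

$$Pe^{y\cdot\bar J-|y|^2/2}\le\Pr(J+y\in\mathcal K)\le Pe^{y\cdot\bar J}.\tag{2}$$

The left inequality is Jensen's. The right one holds because the logarithm of the middle term is concave in $y$ [20] and has gradient $\bar J$ at zero. Taking $y=\bar J$ on the left gives $|\bar J|^2\le2N\ln2$, hence $|\bar h|^2\le3N$.

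Let $u\ge0$. Since $M$ has non-negative entries, $h+u\ge0$ implies $J+B^Tu\in\mathcal K$. Therefore $\Pr(h+u\ge0)\le Pe^{u\cdot\bar h}$.

Average this over independent $u_i$ with $\Pr(u_i>x)=e^{-\lambda x^2/2}$, where $\lambda\ge1$. Writing $x_-=\max(-x,0)$, the left side becomes

$$Z_\lambda=\big\langle e^{-\lambda|h_-|^2/2}\big\rangle\ge P.$$

The logarithm of the mean of $e^{u_i\bar h_i}$ is at most $C(\bar h_i/\sqrt\lambda+\bar h_i^2/\lambda)$. Consequently

$$0\le\ln Z_\lambda-\ln P\le CN\lambda^{-1/2}.\tag{3}$$

Take $\lambda=l^{1/6}$. In Appendix A we show that $\ln Z_\lambda$ is a sum of functions of the balls $\mathcal B_l(i)$, up to an error $CNl^{-1/12}$. Together with (3), this proves Theorem 1.

## IV. Derivation of effective interactions

A *gadget* is a finite simple graph with a set of pairwise non-adjacent *terminals*. Its other vertices are called *inner*, and none of them is isolated. Its *table* $\psi(x)$ counts the configurations of the inner spins in which all of them are stable, given the terminal spins $x$. The table is random and satisfies $\psi(-x)=\psi(x)$. Minimizing the energy shows that $\psi\ge1$.

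Glue several gadgets along their terminals, keeping the terminals of each single gadget distinct. We *release* a terminal by attaching $L$ leaves to it and declaring it inner. Let $Z$ be the product of the tables, summed over the released spins.

A released vertex is *free* if the sum of $|J|$ over its leaves exceeds the sum over its other edges. This has probability tending to one as $L\to\infty$.

**Lemma 1.** Let $U$ be the set of released vertices which are not free. The table $\psi$ of the glued gadget, which equals $N_s$ if no terminal is left, satisfies

$$e^{-C|U|}Z\le\psi\le Z.$$

Here $C$ depends only on the largest total size of the gadgets meeting at one vertex, and not on $L$.

*Proof.* A stable leaf is determined by its neighbor, which gives the upper bound.

A free vertex whose leaves are stable is itself stable in both orientations. Choose the free spins arbitrarily, and choose any stable states in the gadgets which avoid $U$. Then minimize the energy over $U$, its leaves, and the inner spins of the remaining gadgets. Every inner spin is now stable. Compared with $Z$, we have lost at most a factor two for each vertex of $U$ and each inner vertex of a gadget meeting $U$. ∎

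We call a random function $W:\{\pm1\}^m\to[0,\infty)$ *attainable* if, for every $\delta>0$, it can be coupled with the table $\psi$ of some gadget so that

$$\Pr\Big(W\not\equiv0,\ \Big\|\frac\psi{\max\psi}-\frac W{\max W}\Big\|_\infty>\delta\Big)\le\delta.$$

**Lemma 2.** Attainability is preserved by multiplication by a positive random constant, by limits in law, and by multiplying independent attainable functions and summing over some of their spins.

*Proof.* The first claim is immediate. The second follows from Skorokhod's representation, since normalization is continuous away from zero.

For the third, if the result is not identically zero, then neither is any factor. At such a point the normalized result depends continuously on the normalized factors. Approximate the factors by gadgets, glue them, and release the summed spins. For large $L$, the set $U$ in Lemma 1 is empty with probability close to one. ∎

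## V. A few examples

From now on $c=\sqrt{2/\pi}$, and $\Phi$ is the standard normal distribution function.

**Bundles and locks.** Join an inner vertex to two terminals $x,x'$ and to one leaf. The table is $1+\mathbf 1[\,|Jx+J'x'|<|J''|\,]$.

A *bundle* consists of $q$ such gadgets in parallel. Its table is proportional to $e^{\kappa xx'}$, where $\kappa$ is a sum of $q$ independent copies of a symmetric, non-degenerate variable with values $0,\pm\frac12\ln2$. Let $\eta$ be the sign of $\kappa$, with $\eta=1$ if $\kappa=0$. The bundle is *broken* if $xx'\ne\eta$, which costs a factor $e^{-2|\kappa|}$.

Letting $q\to\infty$ shows that the *lock* $\mathbf 1[xx'=\eta]$, with a uniform random sign $\eta$, is attainable.

**Half-spaces.** For $\lambda_j>0$, $u\ge0$ and independent standard Gaussians $g_j$, the function

$$\mathbf 1\Big[r\sum_j\lambda_jg_jx_j+u>0\Big]\tag{4}$$

of the spins $r,x_1,x_2,\dots$ is attainable.

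To see this, join an inner spin $\tau$ to $\lfloor\lambda_j^2L\rfloor$ spins locked to $x_j$, for each $j$. Give it $\lfloor u\sqrt L/c\rfloor$ leaves, and tie it to $r$ by a bundle. As $L\to\infty$, the field of the bundle on $\tau$ is negligible compared with $\sqrt L$. Up to a constant factor, the table thus converges in law to

$$\sum_{\tau=\pm1}\mathbf 1\Big[\tau\sum_j\lambda_jg_jx_j+u>0\Big]e^{\kappa\tau r-|\kappa|}.$$

Now let $q\to\infty$ and absorb $\eta$ into the $g_j$.

**Sieves.** Let $S\subset\{\pm1\}^L$ contain each point independently with probability $p\in(0,1)$. The *sieve* $\mathbf 1[rx\in S]$ of density $p$ is attainable.

Indeed, multiply $\lfloor\ln(1/p)/\Phi(-u)\rfloor$ independent copies of (4) with $\lambda_j=L^{-1/2}$. At $r=1$, one copy rejects a given $x$ with probability $\Phi(-u)$. It rejects two given distinct points with probability $o(\Phi(-u))$ as $u\to\infty$, because the two Gaussians have correlation less than one. Hence any $j$ given points are all accepted with probability tending to $p^j$.

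**Valves.** Fix $\lambda>0$. Multiply $T$ half-spaces

$$\mathbf 1\Big[r\Big(L^{-1/2}\sum_{j\le L}g_{tj}x_{tj}+\frac{\lambda}{c\sqrt T}\,g_ts\Big)>0\Big],\qquad t=1,\dots,T,$$

which share $r$ and $s$ but have their own *private* spins $x_{tj}$. Let $\nu(s)$ be the number of accepted assignments of the private spins at $r=1$.

As $L\to\infty$, the fraction accepted by the $t$-th factor converges in probability to $\Phi(\lambda g_ts/(c\sqrt T))$. Moreover, $\ln2\Phi(y)=cy-c^2y^2/2+O(|y|^3)$. Taking first $T$ and then $L$ large, we get

$$|\ln\nu(s)-c_0-\lambda gs|\le1\qquad(s=\pm1)\tag{5}$$

with probability as close to one as we wish. Here $g=T^{-1/2}\sum_tg_t$ is a standard Gaussian, and $c_0=T(L-1)\ln2-\lambda^2/2\ge0$ is deterministic. We call this attainable function a *valve* of strength $\lambda$ on $s$.

## VI. Chains

We now build a gadget in which the price of reversing a set of terminals is the *largest* of their individual prices. A single payment then serves many terminals at once.

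**Proposition.** For every $m\ge1$, every $\delta>0$ and all sufficiently large $R$, there is a gadget with $m$ terminals and the following property. Its table can be coupled with independent standard Gaussians $w_1,\dots,w_m$ so that, with probability at least $1-\delta$, the function

$$R^{-1}\ln\psi(s)-\max_{r=\pm1}\ \min_{v\le m}\ rw_vs_v\tag{6}$$

varies by at most $\delta$ over $s\in\{\pm1\}^m$.

We call this gadget a *chain* of scale $R$. The mechanism is that the energy of a bipartite block supports both of its sides equally, because $J_{ij}=J_{ji}$. One side will serve a terminal, and the other will pass the same amount on to the next block.

### Construction

Fix $w_*$ with $\Pr(\max_v|w_v|>w_*)<\delta/2$, and work on the event $\max_v|w_v|\le w_*$. We choose, in this order, a small $\gamma>0$, a large integer $a\ge10$, a large $\rho$ and a large bundle size $q$. Finally we let $n\to\infty$, and "w.h.p." refers to this limit. Put

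$$T=a^4n,\qquad L=a^2T,\qquad\Lambda=c^2an,\qquad b=1/\sqrt2.$$

Besides the terminals $s_v$, we use a reference spin $r$ and *registers* $\sigma_v\in\{\pm1\}^n$ for $v=1,\dots,m+1$. We multiply the following independent factors.

1. **Blocks.** For $v\le m$, block $v$ is a gadget built on a complete bipartite graph $K_{T,T}$ of inner vertices, called *gates*. Each gate is joined to $L$ private spins. Each left gate is tied to $r$ by a bundle of size $q$. The right gates form $n$ groups of $a^4$, and each gate of group $i$ is tied to $\sigma_{vi}$ by such a bundle.

2. **Valves.** On $s_v$ we put a valve of strength $\gamma\Lambda$ and call its Gaussian $w_v$. On each $\sigma_{vi}$ with $v\ge2$ we put a valve of strength $ca$ and call its Gaussian $g'_{vi}$. We require (5) to fail with probability at most $n^{-2}$ for each valve.

3. **Sieves.** The *left pool* $v$ consists of the private spins of the left gates of block $v$ and of the valve on $s_v$. The *right pool* $v$ consists of those of the right gates and of the valves on $\sigma_{v+1}$. Each pool has its own sieve. The densities are fixed in Appendix B.

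4. **Reward.** Each $\sigma_{1i}$ is tied to $r$ by a bundle whose coefficient $\kappa_i$ has standard deviation $\rho$.

By the central limit theorem, for large $\rho$ we can couple the $\kappa_i$ with independent standard Gaussians $g'_{1i}$ so that $\langle|\kappa_i/\rho-g'_{1i}|\rangle<c\gamma^2$.

Let $W(s)$ be the product of all factors, summed over all spins except $s$. By Lemma 2 it is attainable. Every factor is even, so $W(s)=W_+(s)+W_+(-s)$, where $W_+$ is the part with $r=1$. We now fix $r=1$.

Write $\tau_\mu$ for the spin of gate $\mu$ and $\eta_\mu$ for the sign of its bundle. Put

$$h_\mu=T^{-1/2}\tau_\mu\sum_{\mu'}J_{\mu\mu'}\tau_{\mu'},$$

where $\mu'$ runs over the opposite side of the block. Let $g_{vi}$ be the sum of $\eta_\mu\eta_{\mu'}J_{\mu\mu'}$ over the edges between the left side and group $i$ of block $v$, divided by $\sqrt{Ta^4}$. All the variables $g,g',w$ are independent standard Gaussians. If no gate bundle is broken, then

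$$\sum_{\mu\ \mathrm{left}}h_\mu=\sum_{\mu\ \mathrm{right}}h_\mu=a^2\sum_ig_{vi}\sigma_{vi}.\tag{7}$$

Define

$$z_v=\frac1{cn}\sum_ig_{vi}\sigma_{vi},\qquad y_v=\frac1{cn}\sum_ig'_{vi}\sigma_{vi}.$$

By the law of large numbers, w.h.p. the following hold for all values of the registers:

$$z_v+y_v\le2b+o(1)\ \ (v\le m),\qquad\Big|\sum_i\kappa_i\sigma_{1i}-\rho cn\,y_1\Big|\le\gamma^2\rho cn,\qquad\sum_i|\kappa_i|\le\rho n.\tag{8}$$

The *slack* $D$ of a pool is

$$D=z_v+\gamma w_vs_v-b\quad\text{(left)},\qquad D=z_v+y_{v+1}-2b\quad\text{(right)}.\tag{9}$$

### The sieves enforce almost non-negative slack

A *pattern* is an assignment of $s$, the registers and the gate spins. It is *tame* if at most $\vartheta n$ gate bundles are broken. We choose $\vartheta=\vartheta(m,a)\in(0,1)$ so small that the $2mT$ gates have at most $2^n$ subsets of size at most $\vartheta n$. For $n\ge m$ there are then at most $2^{(m+3)n}$ tame patterns.

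For each $s$ we define a *test pattern*. It has no broken gate bundle. Its registers are $\sigma_{m+1,i}=\operatorname{sign}g'_{m+1,i}$ and, for $v\le m$,

$$\sigma_{vi}=\operatorname{sign}\big(\zeta_vg_{vi}+\sqrt{1-\zeta_v^2}\,g'_{vi}\big),\qquad\zeta_v=b-\gamma\min_jw_js_j+(m+1-v)\gamma^{3/2}.\tag{10}$$

Given a pattern, an assignment of the spins of a pool is *possible* if its valves accept it and each of its gates satisfies

$$\sqrt T\,h_\mu+\tau_\mu\sum_{j\le L}J_{\mu j}x_{\mu j}>-T^{1/4}.$$

It is *safe* if the same holds with $+T^{1/4}$ on the right. Neither notion involves the sieve. The following estimate is proved in Appendix B.

**Lemma 3.** There is a constant $C$, depending only on $m$, such that w.h.p. the following hold for every pool, where $p$ is the density of its sieve.

(i) Each tame pattern has at most $p^{-1}e^{\Lambda D+Cn}$ possible assignments.

(ii) Each test pattern has at least $p^{-1}e^{\Lambda D-Cn}$ safe assignments.

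Moreover, w.h.p. at most $e^{C_1n}$ joint assignments of a pattern and all pools pass all valves and sieves, where $C_1$ depends only on $m$ and $a$.

The sieves are independent of everything else. Put $C'=(C+m+3)/c^2$. By (i) and a union bound, w.h.p. no tame pattern has a possible assignment passing the sieve in a pool with $D<-C'/a$. By (ii), w.h.p. each test pattern has a safe assignment passing the sieve in each pool with $D\ge C'/a$. We take $a$ so large that $(m+1)C'/a\le\gamma^2$.

### Evaluation of the table

Divide the table of each gate bundle by its maximum, and write the reward factors as $e^{\kappa_i\sigma_{1i}}$. This changes $W$ only by a constant factor.

W.h.p., at every gate the $q$ couplings to its bundle have total modulus less than $T^{1/4}$. A joint assignment which passes the valves and sieves therefore contributes to $W_+$ at most

$$\exp\Big(\sum_i\kappa_i\sigma_{1i}-2\sum_{\text{broken gate bundles}}|\kappa|\Big).\tag{11}$$

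It contributes zero unless all pools are possible. It contributes exactly (11) if all pools are safe.

Take $\rho$ so large that $C_1\le\gamma^2\rho c$. Then take $q$ so large that a gate bundle has $|\kappa|<\rho/\vartheta$ with probability at most $\vartheta/(8ma^4)$. W.h.p. at most $\vartheta n/2$ gate bundles are this weak. For a pattern which is not tame, the penalty in (11) is thus at least $\rho n$, and by (8) the weight is at most one.

Now consider a tame pattern which contributes. All its slacks are at least $-C'/a$. The right slacks and (8) give

$$z_v\ge z_{v+1}-C'/a-o(1)\qquad(v<m).$$

Combining this with $y_1\le2b-z_1+o(1)$ and the left slack at $v$, we get $y_1\le b+\gamma w_vs_v+\gamma^2$ for every $v$. There are at most $e^{C_1n}$ terms, so

$$\ln W_+(s)\le\rho cn\big(b+\gamma\min_vw_vs_v+3\gamma^2\big).$$

For the lower bound use the test pattern. By the law of large numbers, $y_{m+1}=1+o(1)$, and for $v\le m$,

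$$z_v=\zeta_v+o(1),\qquad y_v=\sqrt{1-\zeta_v^2}+o(1)=2b-\zeta_v+O(\gamma^2).$$

The implied constants depend only on $m$ and $w_*$. Every slack is thus at least $\gamma^{3/2}-O(\gamma^2)$, which exceeds $C'/a$ for small $\gamma$. So the test pattern contributes at least (11), with no penalty. Together with the upper bound, this gives

$$\ln W_+(s)=\rho cn\big(b+\gamma\min_vw_vs_v+O(\gamma^{3/2})\big).$$

Set $n=\lfloor R/(\gamma\rho c)\rfloor$. For large $R$, expression (6) with $W$ in place of $\psi$ varies by $O(\gamma^{1/2})$. On this event $W$ is strictly positive. A sufficiently accurate gadget approximating $W$ therefore has the same property, outside an event of arbitrarily small probability. This proves the Proposition. ∎

## VII. The quenched rate

We prove Theorem 3 for $k=0$. Fix a small $\delta>0$. Attach a pendant vertex to each vertex of $H$, and call the result $H^+$. Give weight $\omega_v=2$ to the old vertices and $\omega_v=1$ to the new ones.

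Replace each $v\in H^+$ by a chain of scale $\omega_vR$ and accuracy $\delta'$, with $m$ terminals for each incident edge. Along each edge, join the terminals in pairs by $m$ bundles. Finally release all terminals. Put

$$c_2=R\sqrt{2\ln m},\qquad\hat w=w/\sqrt{2\ln m}.$$

The *cost* of a broken bundle is $2|\kappa|/c_2$. The cost of a chain is $V_v(s)=c_2^{-1}\ln(\max\psi_v/\psi_v(s))\ge0$. Let $\mathcal C$ be the minimal total cost over the $5m|H|$ terminal spins. Then

$$\ln Z=\sum_{\text{chains, bundles}}\ln\max\psi-c_2\,\mathcal C+O(m|H|),\tag{12}$$

and the mean of the first term has the form $c_1|H|$.

A chain *succeeds* if (6) varies by at most $\delta'$. The maximum over $s$ of the second term in (6) is $\min_i|w_i|$. A successful chain therefore satisfies

$$\big|V_v(s)/\omega_v-t_v(s)\big|\le\min_i|\hat w_i|+\delta',\qquad t_v(s)=\min_{r=\pm1}\max_i\,(r\hat w_is_i)_-.\tag{13}$$

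**Choice of constants.** With each edge we associate the $m$ points $(\hat w_i,\eta_i\hat w_i')$. Here $\hat w_i$ and $\hat w'_i$ belong to the two ends of the $i$-th bundle, whose sign is $\eta_i$. Call the edge *dense* if every point of the unit disc lies within $\delta$ of one of these points.

Any fixed open set meeting the open unit disc contains the $i$-th point with probability at least $m^{-\xi}$, for some $\xi<1$ and all large $m$. By compactness, an edge is dense with probability tending to one.

We choose $m$ so large that:

- each edge is dense with probability at least $1-\delta$;
- each chain has $\min_i|\hat w_i|\le\delta$ with probability at least $1-\delta$;
- each chain has $\langle\max_i|\hat w_i|+\min_i|\hat w_i|\rangle\le1+\delta$.

Next put $K=10m/\delta$ and $\delta'=\delta/(mK)$. Take $R$ large, with $m\le\delta c_2$. Choose the bundle size so that $2\kappa/c_2$ has standard deviation between $K$ and $2K$. The mean cost of breaking a bundle is then at most $2K$. By the central limit theorem, this cost is below $4$ with probability at most $\delta/m$.

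**Upper bound on $\mathcal C$.** Take a largest independent set of $H$, and add the pendant vertices attached to its complement. The resulting set $I$ is independent in $H^+$, and its complement has weight $2|H|-\alpha(H)$.

In the chains of $I$, and in all unsuccessful chains, choose terminal values of cost zero. Choose the other terminals so that no bundle touching them is broken. Every broken bundle then touches an unsuccessful chain. By (13),

$$\mathcal C\le\sum_{v\notin I}\omega_v\big(\max_i|\hat w_i|+\min_i|\hat w_i|+\delta'\big)+\sum_{\substack{\text{bundles at}\\ \text{unsuccessful chains}}}\frac{2|\kappa|}{c_2}.\tag{14}$$

The bundles are independent of the chains. The mean of the right side is therefore at most $2|H|-\alpha(H)+O(\delta|H|)$.

**Lower bound on $\mathcal C$.** Fix any values of the terminals and put $\bar t_v=t_v+2\delta$. We claim that a dense edge $vv'$ with no broken bundle satisfies

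$$\bar t_v^{\,2}+\bar t_{v'}^{\,2}>1.\tag{15}$$

Suppose not, and let $r,r'$ attain the minima in (13). By density, some $i$ has $r\hat w_i>t_v$ and $r'\eta_i\hat w_i'<-t_{v'}$. The first inequality forces $s_i=1$. Then $s_i'=\eta_i$, and the second inequality contradicts the definition of $t_{v'}$.

Call $v\in H$ *good* if:

- its chain and that of its pendant vertex succeed and have $\min_i|\hat w_i|\le\delta$;
- its four edges are dense;
- every bundle on these edges costs at least $4$ to break.

A vertex fails to be good with probability $O(\delta)$.

If a bundle at a good vertex is broken, we charge that vertex half of its cost, which is at least $2$. Otherwise we charge it the costs of its two chains. By (13), and by (15) on the pendant edge, this is at least

$$2\bar t_v+\sqrt{\max(1-\bar t_v^{\,2},0)}-O(\delta).$$

The main term is always at least $1$, and it is at least $2$ when $\bar t_v\ge1/\sqrt2$. By (15), the good vertices with no broken bundle and $\bar t_v<1/\sqrt2$ form an independent set. Hence

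$$\mathcal C\ge2|H|-\alpha(H)-O(\delta|H|)-2\,\#\{v\in H\text{ not good}\}.\tag{16}$$

Finally, choose the number of leaves so large that the error $C|U|$ in Lemma 1 has mean at most $\delta c_2|H|$. For small $\delta$, equations (12), (14) and (16) give (1).

The first term of (12), the random terms on the right of (14) and (16), and $|U|$ are all sums of $O(|H|)$ variables of bounded variance. Each variable is independent of all but a bounded number of the others. Chebyshev's inequality therefore gives the statement for individual samples. ∎

## VIII. Higher moments

We prove Theorem 3 for $k\ge2$. To each vertex of $H$ we assign a cluster of $n$ terminals.

The only gadget needed is a path of three inner vertices. One end is joined to all terminals of a cluster $v$, and the other to all terminals of a cluster $v'$. We allow $v=v'$.

The middle spin follows the end to which it is more strongly coupled. Let $u$ be the modulus of that coupling. The other end has exactly one stable state. The table is therefore $1+\mathbf 1[\,|g\cdot x|<u\,]$, where $g$ is a standard Gaussian vector and $x$ is the configuration of $v$ or of $v'$, each with probability $1/2$.

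For $k$ replicas $X=(x^1,\dots,x^k)$ of a cluster put

$$Q(X)=\Big\langle\prod_{i=1}^k\big(1+\mathbf 1[\,|g\cdot x^i|<u\,]\big)\Big\rangle=(1+kp)\,e^{pY(X)},$$

where $p=\Pr(|g\cdot x|<u)$ is of order $n^{-1/2}$. Each gadget contributes the factor $\frac12[Q(X_v)+Q(X_{v'})]$ to $\langle Z^k\rangle$.

Expanding the product gives $0\le Y\le2^k$. If all replicas coincide, then $Y\to2^k-1-k\ge1$. For two replicas at Hamming distance $d$, both indicators equal one with probability $O(1/\sqrt{d(n-d)})$, since the variables $g\cdot(x\pm x')/2$ are independent.

Put $y_0=1/(8k)$. Then $Y>y_0$ forces two replicas to be at bounded distance, up to a global sign. Under the uniform measure on $X$, this has probability at most $2^{-n+o(n)}$.

**Coexistence.** Let $\pi_j$ be the measure with density $e^{jpY}/\Xi_j$ relative to the uniform one. Let $j$ be the first integer with $\pi_j(Y>y_0)\ge1/2$. By minimality,

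$$\pi_j(Y\le y_0)\ge\tfrac12e^{-2^kp}.$$

Since $\Xi_j\ge1$, the product $jp$ is at least of order $n$. For large $n$ we also have

$$\Xi_j\ge\max\big(1,2^{-kn}e^{jp/2}\big)\ge\big(2^{-kn}e^{jp/2}\big)^{4y_0}=2^{-n/2}e^{2y_0jp}.$$

It follows that $\pi_j(y_0<Y\le2y_0)\to0$. Along a subsequence of $n$, the law of $Y$ under $\pi_j$ thus converges to a non-degenerate law $\pi$. Let $y_-<y_+$ be the extreme points of its support.

**Reduction.** Fix $\beta>0$ and put $j'=\lfloor4\beta/p^2\rfloor$, so that $j'=o(j)$. Place $2j'$ gadgets on each edge of $H$, and $j-3j'$ gadgets with $v=v'$ on each vertex. We have

$$\tfrac12(Q+Q')=\sqrt{QQ'}\,\cosh\big(p(Y-Y')/2\big).$$

With $c_1=\ln\sum_XQ(X)^j$, this gives

$$\ln\langle Z^k\rangle=c_1|H|+\ln\mathbb E\exp\Big(\beta\sum_{vv'\in H}(Y_v-Y_{v'})^2\Big)+o(1)|H|.\tag{17}$$

Here the clusters are independent with law $\pi_j$, and $o(1)\to0$ as $n\to\infty$, uniformly in $H$.

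The sum in (17) is convex. Its maximum over $[y_-,y_+]^{|H|}$ is therefore $(y_+-y_-)^2\mathrm{cut}(H)$. Moving each $Y_v$ to the nearest point of this interval changes the sum by at most a constant times the total displacement. The displacements are independent and bounded, and they tend to zero in probability. With $c_2=\beta(y_+-y_-)^2$, the middle term of (17) is thus at most $c_2\,\mathrm{cut}(H)+o(1)|H|$.

For the lower bound, restrict $Y_v$ to within $\delta$ of $y_-$ on one side of a maximum cut, and of $y_+$ on the other. This gives at least

$$\beta(y_+-y_--2\delta)^2\,\mathrm{cut}(H)-C_\delta|H|,$$

where $C_\delta$ depends only on $\pi$ and $\delta$. Choosing $\delta$ small, then $\beta$ large and then $n$ large, we obtain (1) with $\ln\langle Z^k\rangle$ in place of $N\Sigma_k$.

It remains to release the terminals. We always have $N_s\le Z$. Equality holds if all gadget couplings have modulus at most $K$, and the leaves of each terminal have total modulus larger than $K$ times the number of its other edges.

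Each table lies in $[1,2]$. The first restriction therefore multiplies each replicated gadget factor by at least $1-2^k\Pr(\text{it fails in that gadget})$. The second restriction is independent of the gadgets. Taking first $K$ and then the number of leaves large, we get $\langle N_s^k\rangle\ge e^{-\varepsilon c_2|H|}\langle Z^k\rangle$. Dividing the constants by $k$ and renaming $\varepsilon$ completes the proof. ∎

## IX. Conclusion

For Gaussian couplings on arbitrary graphs the picture is as follows.

| Rate | Determined by local statistics | Small constant accuracy, large bounded degree |
|---|---|---|
| $N^{-1}\langle\ln N_s\rangle$ | no | NP-hard |
| $N^{-1}\ln\langle N_s\rangle$ | yes | linear time |
| $N^{-1}\ln\langle N_s^k\rangle$, $k=2,3,\dots$ | no | NP-hard |

The locality observed in [11] is thus a theorem for the quantity computed there, but it does not extend to the typical sample. A truncated expansion in connected diagrams depends only on the $l$-statistics for some $l$. No such expansion for the quenched rate, or for a higher integer moment, can therefore converge uniformly over the graphs of maximal degree $\Delta$.

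Our construction uses widely different degrees and many short cycles. It does not decide whether the quenched rate is local on regular graphs, on graphs of small degree, or on lattices. We have also not treated non-integer moments or other distributions of the couplings.

## Appendix A

We complete the proof of Theorem 1. Since $0\le\Sigma_1\le\ln2$, we may assume that $l$ is large. We use the following result [21, Theorem 1].

*Let $\mathcal U$ on $\mathbb R^d$ be 1-strongly convex with $\mathcal L$-Lipschitz gradient, and let $\mu\propto e^{-\mathcal U}$. Let $\mu^{(l)}$ be the law after $l$ steps of $J\mapsto J-\epsilon\nabla\mathcal U(J)+\sqrt{2\epsilon}\,\xi$, with independent standard Gaussian vectors $\xi$ and $\epsilon\le2/(1+\mathcal L)$. Then the quadratic Wasserstein distance satisfies*

$$W_2(\mu^{(l)},\mu)\le(1-\epsilon)^lW_2(\mu^{(0)},\mu)+1.82\,\mathcal L\sqrt{\epsilon d}.$$

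The vector $h$ depends only on the projection of $J$ onto the range of $B^T$, which has dimension at most $N$. On this space let $\mu_t\propto e^{-\mathcal U_t}$, where $\mathcal U_t=\frac12|J|^2+\frac t2|h_-|^2$. Then

$$\ln Z_\lambda=-\frac12\int_0^\lambda\mathbb E_{\mu_t}|h_-|^2\,dt.\tag{18}$$

For $t\le\lambda$ we may take $\mathcal L=3\lambda$. Integration by parts gives $\mathbb E_{\mu_t}|J|^2\le\mathbb E_{\mu_t}J\cdot\nabla\mathcal U_t\le N$.

Start the iteration at zero, with $\lambda=l^{1/6}$ and $\epsilon=l^{-5/6}$. After $l$ steps the distance to $\mu_t$ is at most $Cl^{-1/4}\sqrt N$. The map $J\mapsto h_-$ is $\sqrt2$-Lipschitz, so replacing $\mu_t$ by the law of the iterate changes the integrand of (18) by at most $CNl^{-1/4}$. The integral changes by at most $CNl^{-1/12}$.

In terms of $h$, one step reads

$$h\mapsto(1-\epsilon)h+\epsilon t(1+M)h_-+\sqrt{2\epsilon}\,\xi',$$

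where $\xi'$ is a centered Gaussian vector with covariance $1+M$. After $l$ steps, the law of $h_i$ depends only on the entries of $M$ between vertices within distance $l-1$ of $i$. These are determined by $\mathcal B_l(i)$. We may therefore take

$$\varphi_l(\mathcal B_l(i))=\ln2-\frac12\int_0^\lambda\mathbb E\big[(h_i^{(l)})_-^2\big]\,dt.\qquad∎$$

## Appendix B

We prove Lemma 3. Put

$$F(h)=\ln\big(2\Phi(h/a)+2T^{-1/4}\big),$$

and let $\bar F$ be its mean for a standard Gaussian $h$. For large $T$,

$$|F(h)-ch/a|\le(1+h^2)/a^2.\tag{19}$$

The lower bound, and the upper bound for $h\ge-a$, follow from $-1\le(\ln\Phi)''\le0$. The upper bound for $h<-a$ follows from $F(h)<0$. In particular $|\bar F|\le2/a^2$.

We choose the density of each sieve by

$$\ln p=-T(L-1)\ln2-T\bar F-\sum c_0-\Lambda\theta.\tag{20}$$

The sum runs over the valves of the pool, and $\theta$ equals $b$ for a left pool and $2b$ for a right pool. This number is deterministic and negative.

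**One gate.** W.h.p., the private couplings of every gate satisfy $\max_j|J_{\mu j}|\le\ln T$ and $|L^{-1}\sum_jJ_{\mu j}^2-1|\le L^{-1/2}\ln T$. By the Berry–Esseen theorem, the distribution function of $L^{-1/2}\sum_jJ_{\mu j}x_j$ for uniform $x$ is then within $O(T^{-1/2}\ln T)$ of $\Phi$.

The margin $T^{1/4}$ shifts the argument by $T^{-1/4}/a$. For every pattern, the possible fraction and the safe fraction of the private assignments of gate $\mu$ are thus both within $T^{-1/4}$ of $\Phi(h_\mu/a)$.

**One side of a block.** Condition on the bundles and fix a tame pattern. The $h_\mu$ on one side involve disjoint sets of edges, so they are independent standard Gaussians. By (19), the variables $F(h_\mu)-ch_\mu/a$ have subexponential norm $O(a^{-2})$. Since $T=a^4n$, Bernstein's inequality gives, for $x\ge1$,

$$\Pr\Big(\Big|\sum_\mu F(h_\mu)-\frac ca\sum_\mu h_\mu-T\bar F\Big|>xn\Big)\le2e^{-c'xn},$$

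where $c'>0$ is an absolute constant.

The broken bundles reverse at most $n$ gates, and so change the signs of at most $nT$ edge terms. Hence $\sum_\mu h_\mu$ differs from the right side of (7) by a centered Gaussian of variance at most $4n$.

Now take a union bound over the tame patterns and the $2m$ sides. W.h.p., all of them satisfy

$$\sum_\mu F(h_\mu)=T\bar F+\Lambda z_v+O(n),\tag{21}$$

with a constant depending only on $m$.

**Proof of (i).** The number of possible assignments of a pool is at most

$$2^{T(L-1)}\exp\Big(\sum_\mu F(h_\mu)\Big)\prod_{\text{valves}}\nu.\tag{22}$$

W.h.p. (5) holds for all valves. Up to an error of at most $n$, the logarithm of the last product is then $\sum c_0+\gamma\Lambda w_vs_v$ for a left pool, and $\sum c_0+\Lambda y_{v+1}$ for a right pool. By (20) and (21), expression (22) equals $p^{-1}e^{\Lambda D+O(n)}$.

**Proof of (ii).** Condition on the bundles and on $g,g',w$. This fixes the $2^m$ test patterns. For each of them, $h_\mu$ is Gaussian with variance at most one, and its mean has modulus at most $a^{-2}\max_{v,i}|g_{vi}|$.

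Hence w.h.p. all these fields satisfy $|h_\mu|\le2\sqrt{\ln T}$. Since $a\ge10$, this gives $\Phi(h_\mu/a)\ge T^{-1/10}$. The safe fraction at each gate is therefore at least $\frac12e^{F(h_\mu)}(1-2T^{-3/20})$. The number of safe assignments is thus at least $e^{-o(n)}$ times (22). Test patterns are tame, so (21) applies and (ii) follows.

**The total count.** There are $2^{m+(m+1)n+2mT}$ patterns. Fix one of them and condition on the valves. By (5) and (20), the mean number of assignments of a pool which pass its valves and its sieve is at most

$$2^Te^{T|\bar F|}\prod_{\text{valves}}e^{1+\lambda|g|},$$

where $\lambda$ and $g$ are the strength and the Gaussian of the valve. We have $\gamma|w_v|\le1$ for small $\gamma$, and w.h.p. $\sum_i|g'_{vi}|\le n$ for all $v$. The bound is therefore $e^{O(n)}$, with a constant depending only on $a$.

The sieves are independent, so these means multiply. Summing over patterns and applying Markov's inequality gives the last claim of the lemma. ∎

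## References

[1] F. Tanaka and S. F. Edwards, J. Phys. F **10**, 2769 (1980).

[2] A. J. Bray and M. A. Moore, J. Phys. C **13**, L469 (1980).

[3] B. Derrida and E. Gardner, J. Physique **47**, 959 (1986).

[4] D. S. Dean, Eur. Phys. J. B **15**, 493 (2000).

[5] L. Addario-Berry, L. Devroye, G. Lugosi and R. I. Oliveira, *Local optima of the Sherrington–Kirkpatrick Hamiltonian*, arXiv:1712.07775.

[6] B. McKenna and Q. Wu, *A simple approach to the complexity of mean field Ising spin glasses*, arXiv:2611.08374.

[7] Y. Dandi, D. Gamarnik and L. Zdeborová, *Maximally-stable local optima in random graphs and spin glasses: phase transitions and universality*, arXiv:2305.03591.

[8] D. Minzer, A. Sah and M. Sawhney, *On perfectly friendly bisections of random graphs*, arXiv:2305.03543.

[9] C. M. Newman and D. L. Stein, Phys. Rev. E **60**, 5244 (1999).

[10] S. Schnabel and W. Janke, Eur. Phys. J. B **93**, 53 (2020).

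[11] B. Waclaw and Z. Burda, *Counting metastable states of Ising spin glasses on arbitrary graphs*, arXiv:0801.1224.

[12] E. Marinari, J.-C. Mourrat and G. Parisi, *The Edwards–Anderson model in large dimension*, arXiv:2612.39737.

[13] A. A. Schäffer and M. Yannakakis, SIAM J. Comput. **20**, 56 (1991).

[14] B. Derrida, Phys. Rev. B **24**, 2613 (1981).

[15] A. Sly, Proc. 51st IEEE FOCS, 287 (2010); A. Sly and N. Sun, Ann. Probab. **42**, 2383 (2014).

[16] L. A. Goldberg and M. Jerrum, J. ACM **59**, 25 (2012).

[17] I. Benjamini and O. Schramm, Electron. J. Probab. **6**, no. 23 (2001).

[18] B. Bollobás, *The independence ratio of regular graphs*, Proc. Amer. Math. Soc. **83**, 433 (1981).

[19] P. Alimonti and V. Kann, *Some APX-completeness results for cubic graphs*, Theor. Comput. Sci. **237**, 123 (2000).

[20] A. Prékopa, Acta Sci. Math. (Szeged) **34**, 335 (1973).

[21] A. S. Dalalyan, *Further and stronger analogy between sampling and optimization: Langevin Monte Carlo and gradient descent*, Proc. Mach. Learn. Res. **65**, 678 (2017).
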